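# A short proof of the complexity results for possibilistic influence diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garcia and Sabbadin classified strategy optimisation in possibilistic influence diagrams with explicit tables and no forgetting. Deciding whether a utility level can be attained is NP-complete for the optimistic criterion and PSPACE-complete for the pessimistic one. The pessimistic problem is $\Sigma_2^p$-complete when nothing is observed. We prove the three results together, from one backward induction identity and one reduction. The reduction works because the two criteria agree when only one outcome is possible. It needs no clausal normal form, and it supplies the $\Sigma_2^p$-hardness argument that the journal article only sketches. The same identity gives a short correctness proof for the variable elimination algorithms of that article.

*Keywords:* Decision theory; Possibility theory; Influence diagrams; Computational complexity

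## 1. Introduction

When likelihoods and preferences are only ordinal, strategies can be ranked by the optimistic and pessimistic criteria of Dubois and Prade [4]. On an explicit decision tree, both criteria can be optimised in polynomial time [5]. *Possibilistic influence diagrams* (PID) [6,7] describe such trees compactly, and optimisation then becomes hard. The main result of Garcia and Sabbadin [7, Propositions 1–3] says how hard. The threshold problem is NP-complete in the optimistic case, PSPACE-complete in the pessimistic case and $\Sigma_2^p$-complete in the unobservable pessimistic case.

The three cases are treated separately in [7]. The first uses a reduction from 3-SAT. The second uses a game, padded with dummy moves, and a reduction from quantified 3-CNF formulas. The third is left as an analogy with the other two, although their construction does not carry over (see Section 4.3). This is the only proof of the full classification that we know of.

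The present article replaces these arguments by a single one. We let unobserved chance nodes evaluate a Boolean formula. A wrong evaluation is impossible, so both criteria ignore it. The optimal utility is then the formula preceded by its quantifiers, and the three complexity classes correspond to three shapes of the quantifier prefix. The only results we assume are the classical completeness theorems for quantified Boolean formulas. No proposition of [7] is used.

The tools themselves are known. Backward induction is standard for stochastic influence diagrams [8], and Pralet et al. state its pessimistic possibilistic form in [10, Section 6], within their general framework [11]. Simulating connectives by deterministic chance nodes goes back to Cooper [3]. The version with one node per connective is used for Bayesian networks by Park and Darwiche [9, Theorem 1]. Related classifications in planning are due to Baral et al. [1] and to Turner [15], who also treats several problems in one quantified setting. Our contribution is to observe that this simulation serves both possibilistic criteria unchanged, so that one proof covers the whole classification.

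After recalling the criteria (Section 2), we define PID and prove the backward induction identity (Section 3). Section 4 proves the classification. Section 5, which is not needed for that proof, applies the identity to variable elimination.

## 2. Possibilistic counterparts of expected utility

Let $L$ be a totally ordered scale with bottom $0$ and top $1\neq 0$. Let $n:L\to L$ be an order-reversing map that exchanges $0$ and $1$. We assume that comparisons and $n$ are computable in polynomial time, as they are for a finite scale listed in the input. An empty minimum equals $1$.

Write $x$ for an instantiation of the state variables and $d$ for an instantiation of the decision variables. The pair $(x,d)$ has a possibility degree $\pi(x|d)$ and a satisfaction degree $\mu(x,d)$, both in $L$. A strategy $\delta$ assigns decisions $\delta(x)$ to each $x$. Its utility under either criterion of [4] has the form

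$$u(\delta)=\bigoplus_x f\big(x,\delta(x)\big),\tag{1}$$

where the operator $\oplus$ and the *payoff* $f$ are as follows.

| Criterion | $\oplus$ | $f$ |
|---|---|---|
| optimistic, $u=u^*$ | $\max$ | $\min(\pi,\mu)$ |
| pessimistic, $u=u_*$ | $\min$ | $\max(n(\pi),\mu)$ |

Reading off the table, we see that under both criteria

$$f=\mu\ \text{ where }\pi=1,\qquad f\text{ is the neutral element of }\oplus\text{ where }\pi=0.\tag{2}$$

## 3. Possibilistic influence diagrams (PID)

### 3.1. Structural description of a PID

The graph of a PID is a directed acyclic graph (DAG). It has *chance nodes* for the state variables, *decision nodes* $D_1,\dots,D_p$, and *utility nodes*, which have no children. Every variable has a finite non-empty domain. The decisions are taken in the order of their indices. We keep in the DAG the edges $D_j\to D_{j+1}$ that express this order, which [7] leaves implicit.

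Nothing is forgotten: a state variable is *observed before* $D_j$ when it is a parent of some $D_i$ with $i\le j$. A *strategy* specifies each $D_j$ as a function of the state variables observed before it.

A list $Y_1,\dots,Y_m$ of all state and decision variables is *DAG-compatible* if the decisions appear in their order, and the state variables preceding each $D_j$ are exactly those observed before it. Such a list is obtained directly from the graph. It need not be a topological order.

### 3.2. Semantics of a PID

Each chance node $X$ carries a table $\pi_X(X|Par(X))$ with entries in $L$. The table is *normalised*: for each instantiation of the parents, some value of $X$ has degree $1$. Each utility node $V$ carries a table $\mu_V(Par(V))$ with entries in $L$. All tables are given explicitly, and

$$\pi=\min_X\pi_X,\qquad \mu=\min_V\mu_V .$$

In particular, the payoff $f$ of a complete instantiation is computable in polynomial time.

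### 3.3. Strategy optimisation

Fix a criterion and a DAG-compatible list. Put $f_m=f$ and, for $i=m,\dots,1$, define

$$f_{i-1}(y_1,\dots,y_{i-1})=\begin{cases}\max_{y_i}f_i(y_1,\dots,y_i)&\text{if }Y_i\text{ is a decision variable},\\ \bigoplus_{y_i}f_i(y_1,\dots,y_i)&\text{if }Y_i\text{ is a state variable}.\end{cases}\tag{3}$$

Call a strategy *greedy* if every decision it takes attains the corresponding maximum in (3). Greedy strategies exist: choose the decisions in order, so that each one is a function of the preceding state variables.

**Proposition 1** *(Backward induction). We have $\max_\delta u(\delta)=f_0$, and every greedy strategy is optimal.*

**Proof.** Fix $\delta$. Let $v_i=\bigoplus_x f_i(y_1,\dots,y_i)$, where $(y_1,\dots,y_m)$ lists the values in $(x,\delta(x))$. Then $v_m=u(\delta)$ and $v_0=f_0$.

If $Y_i$ is a state variable, then $y_1,\dots,y_{i-1}$ do not depend on its value. We may therefore apply $\oplus$ to $y_i$ first, which gives $v_i=v_{i-1}$. If $Y_i$ is a decision variable, then $f_i\le f_{i-1}$ pointwise. This gives $v_i\le v_{i-1}$, with equality when $\delta$ is greedy. Hence $u(\delta)\le f_0$, with equality when $\delta$ is greedy. $\square$

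## 4. Complexity results

### 4.1. The optimisation problems

**Definition 1** *(Strategy optimisation).*
INSTANCE: A PID and a threshold $\alpha\in L$.
QUESTION: Is $u(\delta)\ge\alpha$ for some strategy $\delta$?

As in [7], this problem is called OSO when $u=u^*$ and PSO when $u=u_*$. UPSO is the restriction of PSO to diagrams in which no chance node is a parent of a decision node.

Consider sentences $Q_1z_1\dots Q_rz_r\,F(z)$, where each $Q_i$ is $\exists$ or $\forall$ and $F$ is any Boolean formula built with $\neg,\wedge,\vee$. We use the following classical facts. Deciding the truth of such a sentence is:

- NP-complete for prefixes $\exists\cdots\exists$ [2];
- $\Sigma_2^p$-complete for prefixes $\exists\cdots\exists\,\forall\cdots\forall$ [14];
- PSPACE-complete for arbitrary prefixes [13].

### 4.2. Complexity of the three problems

**Proposition 2** *(Main result). OSO is NP-complete, UPSO is $\Sigma_2^p$-complete and PSO is PSPACE-complete. Hardness holds for every fixed scale $L$, even with $\alpha=1$, binary variables, table entries in $\{0,1\}$ and a single utility node.*

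**Proof.** By Proposition 1, each problem asks whether $f_0\ge\alpha$.

1) *Membership.* For OSO, every operator in (3) is a maximum, so the question is whether $\exists x,d\ \ f(x,d)\ge\alpha$. For UPSO, all decisions come first, so the question is whether $\exists d\,\forall x\ \ f(x,d)\ge\alpha$. As $f$ is computable in polynomial time, these problems are in NP and $\Sigma_2^p$ respectively. For PSO, compute $f_0$ by $m$ nested loops. Each loop stores one value of its variable and one running maximum or minimum, so polynomial space suffices.

2) *Hardness.* Given $Q_1z_1\dots Q_rz_r\,F(z)$, build in polynomial time the following PID, whose variables all have domain $\{0,1\}$.

- The existential variables are the decision nodes, in the order of the prefix.
- Each universal variable is a parentless chance node whose two values have possibility $1$. It has an edge to the next existential variable, if there is one.
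- Each occurrence of a connective in $F$ is a chance node whose parents are its one or two arguments. Its table gives possibility $1$ to the correct truth value and $0$ to the other.
- A single utility node returns the value of the node that represents $F$.

List $z_1,\dots,z_r$ and then the connectives, each after its arguments. All edges between variables point forward, so the graph is acyclic. The list is DAG-compatible and the tables are normalised.

For each $z$, the correct instantiation of the connectives has $\pi=1$ and $\mu=F(z)$, and all the others have $\pi=0$. By (2), under either criterion,

$$f_r(z)=F(z).$$

On $\{0,1\}$, a maximum is an existential quantifier and a minimum is a universal one. Hence $f_0$ is the truth value of the sentence under the pessimistic criterion. The same is true under the optimistic criterion when there is no universal variable.

Take $\alpha=1$. Arbitrary prefixes show that PSO is PSPACE-hard, and prefixes $\exists\cdots\exists$ show that OSO is NP-hard. Prefixes $\exists\cdots\exists\,\forall\cdots\forall$ create no edge from a chance node to a decision node, so they show that UPSO is $\Sigma_2^p$-hard. $\square$

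**Example 1.** Let $F=(z_1\wedge z_2)\vee\neg(z_1\vee z_2)$. The diagram has four connective nodes. With the prefix $\forall z_1\exists z_2$, the decision $z_2$ observes $z_1$, and copying it has pessimistic utility $1$. With the prefix $\exists z_2\forall z_1$, that observation disappears and both strategies have pessimistic utility $0$.

### 4.3. Remarks on the unobservable case

The reductions in [7] make every state completely possible and use one utility node for each clause of a 3-CNF formula. With a prefix $\exists d\,\forall x$, this produces only instances that can be decided in NP. Indeed, once $d$ is guessed, each clause can be checked separately on at most eight assignments. That construction therefore cannot prove $\Sigma_2^p$-hardness unless $\mathrm{NP}=\Sigma_2^p$. The reduction above accepts any formula $F$, so this case needs no separate argument.

## 5. Variable elimination algorithms

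The algorithms of [7, Section 5], modelled on Shachter's [12], repeatedly remove the last variable $Y$ of a DAG-compatible list. We recall each operation and compute its effect on the payoff. The parents of a new utility node are the variables of its table.

Write $f=\pi\otimes\mu$, where $a\otimes b$ is $\min(a,b)$ in the optimistic case and $\max(n(a),b)$ in the pessimistic case. Then $\min(a,a')\otimes b=a\otimes(a'\otimes b)$. The map $b\mapsto a\otimes b$ is non-decreasing, so it commutes with non-empty finite maxima and minima.

Write also $\mu=\min(A,B)$, where $A$ is the minimum of the utility tables that involve $Y$ and $B$ is the minimum of the others.

### 5.1. Elimination of a state variable

Suppose that $Y$ is a chance node with no chance child. Then $\pi=\min(\rho,\pi_Y)$, where $\rho$ does not involve $Y$, and

$$\bigoplus_y f=\rho\otimes\bigoplus_y(\pi_Y\otimes\mu)=\rho\otimes\min\Big(B,\ \bigoplus_y(\pi_Y\otimes A)\Big).\tag{4}$$

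In the optimistic case, the second equality holds because $B$ does not involve $Y$. In the pessimistic case, it follows from $\pi_Y\otimes\mu=\min(\pi_Y\otimes A,\pi_Y\otimes B)$, since normalisation gives $\min_y(\pi_Y\otimes B)=B$.

The operation deletes $Y$ and $\pi_Y$. The pessimistic algorithm replaces all utility tables by $\bigoplus_y(\pi_Y\otimes\mu)$. The optimistic algorithm replaces the tables in $A$ by $\bigoplus_y(\pi_Y\otimes A)$. By (4), the new payoff is $\bigoplus_y f$ in both cases.

The second replacement is thus valid for both criteria, as the rewriting rules of [10] also indicate. If $Y$ has no child at all, it produces the constant table $1$, which can be dropped. This is barren node removal.

### 5.2. Elimination of a decision variable

Suppose that $Y$ is a decision node. Since it is last in the list, every other variable is one of its ancestors. Hence $Y$ has no chance child, $\pi$ does not involve $Y$, and

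$$\max_y f=\pi\otimes\min\big(B,\max_yA\big).\tag{5}$$

Any value of $Y$ that maximises $A$ attains this maximum. The operation records such a value as the decision rule for $Y$, deletes $Y$, and replaces the tables in $A$ by $\max_yA$. The new payoff is $\max_y f$.

### 5.3. Arc reversal

Suppose that $Y$ is a chance node with a chance child. Since it is last in the list, it has no decision child. Choose a chance child $Z$ such that $Y\to Z$ is the only directed path from $Y$ to $Z$ in the DAG of Section 3.1. The first chance child in a topological order will do.

Let $S=(Par(Y)\cup Par(Z))\setminus\{Y\}$. The operation gives $Z$ the parents $S$ and gives $Y$ the parents $S\cup\{Z\}$. With $J=\min(\pi_Y,\pi_Z)$, their new tables are

$$\pi'_Z=\max_yJ,\qquad \pi'_Y=\begin{cases}J&\text{if }J<\pi'_Z,\\ 1&\text{otherwise}.\end{cases}$$

We have $\min(\pi'_Y,\pi'_Z)=J$, so the payoff is unchanged. The table $\pi'_Y$ equals $1$ at any $y$ that maximises $J$. The table $\pi'_Z$ is also normalised: choose $y$ with $\pi_Y=1$, and then $z$ with $\pi_Z=1$.

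To see that the new graph is acyclic, take a topological order of the old graph that begins with the ancestors of $Z$, followed by $Z$. All other children of $Y$ come after $Z$. Moving $Y$ to just after $Z$ therefore gives a topological order of the new graph.

### 5.4. Variable elimination algorithm

For $i=m,\dots,1$, the algorithm reverses arcs out of $Y_i$ until it has no chance child, and then eliminates $Y_i$.

**Proposition 3** *(Correctness of variable elimination). For either criterion, with arcs chosen as in Section 5.3, the algorithm terminates and returns an optimal strategy together with its utility.*

**Proof.** Each reversal lowers the number of chance children of $Y_i$ by one, so the algorithm terminates. No operation changes the parents of a remaining decision node, so the remaining list stays DAG-compatible.

Reversals preserve the payoff. By (4) and (5), eliminating $Y_i$ turns the payoff $f_i$ into $f_{i-1}$. The final payoff is therefore $f_0$, and by (5) the recorded rules form a greedy strategy. Proposition 1 concludes the proof. $\square$

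## 6. Concluding remarks and perspectives

The complexity classification of [7] follows from two elementary facts. Optimising a strategy amounts to eliminating the variables in reverse order (Proposition 1), and both criteria ignore impossible outcomes (Eq. (2)). The first fact gives the upper bounds and the correctness of variable elimination. The two together give all three lower bounds from one diagram.

Our reduction places no bound on the treewidth of the graph. Diagrams with restricted graphs, and diagrams in which observations may be forgotten, call for a separate study.
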